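# Learning Low-Sensitivity Sequence Classification Tasks under Bounded Pointwise Predictive Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Block sensitivity has been proposed as a measure of how hard a sequence classification task is to learn. We prove learning guarantees of this kind without assuming independence, mixing, or a parametric model of the inputs. We assume that, at each cut of a length-$n$ sequence over $\Sigma$, the pointwise mutual information between prefix and suffix is at most $m$ with high probability, where $m\ge\log(n|\Sigma|/\varepsilon)$. Then all tasks of average block sensitivity at most $B$ are within squared error $\varepsilon$ of a single linear space of dimension $2^{O(Bm\log n/\varepsilon)}$. For a fractional version of block sensitivity, suitable features can be learned from unlabeled samples in time $2^{O(Bm^2\log^2 n/\varepsilon)}$, with no other access to the distribution. At constant accuracy, a linear classifier over these features needs $2^{O(Bm\log n)}$ labels, and this exponent is optimal for $B,m\le n^{1/4}$. Passing to the fractional version is necessary: when the distribution is unknown, tasks of block sensitivity one can require $2^{\Omega(\sqrt n)}$ examples.

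## 1 Introduction

Is a task easy to learn if its label is hard to change? Hahn, Jurafsky and Futrell (2021) argued that it is. They defined block sensitivity relative to a distribution over inputs, proved that it is bounded for simple lexical classifiers, and found that it predicts the difficulty of NLP tasks. They did not prove that low sensitivity makes learning possible on dependent inputs such as text.

Existing theory does not close this gap. When tokens are independent, low-sensitivity functions are close to low-degree polynomials (O'Donnell, 2014). This approach extends to distributions that mix rapidly under every conditioning (Chandrasekaran et al., 2026). But hard constraints such as agreement, and persistent features such as topic, can destroy mixing. Nor can one expect to learn the distribution first: for hidden Markov models (HMMs), that is already as hard as learning parity with noise (Mossel and Roch, 2006).

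We show that it suffices to bound the information that a prefix carries about its continuation. We require a high-probability bound of $m$ bits on this pointwise mutual information, with $m$ at least logarithmic in the input length and alphabet size (Section 2).

First, all tasks of low block sensitivity are then approximately linear in one representation, which depends only on the input distribution (Section 3). Second, for *fractional* block sensitivity, such a representation can be learned layer by layer from unlabeled samples (Section 4). This is our main result. The algorithm runs in quasi-polynomial time whenever $m$, the sensitivity and the inverse accuracy are polylogarithmic. The condition on $m$ holds for every HMM with polynomially many states and symbols, and also for distributions that cannot themselves be learned from quasi-polynomially many samples.

Section 5 shows that the number of labels is optimal up to the constant in the exponent, that the fractional measure is needed, and that low-degree regression can fail in this setting. Section 6 discusses related work, and Section 7 sums up.

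## 2 Sensitivity and Predictive Information

Let $X\sim\Pi$ be a random string in $\Sigma^n$, with $\Sigma$ finite. We take $n=2^L\ge2$, which can be arranged by appending constant tokens. We write $\Pi(x_I)$ for marginal probabilities. Logarithms are to base 2, and constants in $O(\cdot)$ are absolute. Throughout, $B\ge1$ and $0<\varepsilon\le1/10$.

The *dyadic intervals* of $\{1,\dots,n\}$ form a binary tree with $L+1$ levels. The two halves of $I$ are $I_0$ and $I_1$.

### 2.1 Block Sensitivity

For $f:\Sigma^n\to[-1,1]$ and a set $P$ of positions, Hahn et al. (2021) define
$$s(f,x,P)=\operatorname{Var}\big(f(X)\mid X_{P^c}=x_{P^c}\big),\qquad \widehat{bs}(f)=\mathbb E\max_{P_1\dot\cup\cdots\dot\cup P_k}\sum_j s(f,X,P_j).$$
Let $C_Pf=\mathbb E[f\mid X_{P^c}]$ and $Q_P=1-C_P$. These are orthogonal projections in $L^2(\Pi)$, and $\mathbb E\,s(f,X,P)=\|Q_Pf\|^2$. In general they do not commute, even for disjoint sets.

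Following the relaxation used for Boolean functions (Tal, 2013; Gilmer et al., 2016), we define the **fractional block sensitivity**
$$\widehat{fs}(f)=\max\Big\{\sum_{P\neq\emptyset} w_P\|Q_Pf\|^2:\ w_P\ge0,\ \sum_{P\ni i}w_P\le1\text{ for all }i\Big\}.$$
Here blocks may overlap, but their weights may not depend on the input.

For independent tokens, $\widehat{fs}$ equals average sensitivity, by the Efron–Stein inequality. For any Markov chain, $\widehat{fs}\le\widehat{bs}$. Indeed, the maximal intervals of $P$ are independent given $X_{P^c}$, so Efron–Stein lets us restrict to intervals, and the packing program for intervals has an integral optimum. In general neither measure bounds the other (Section 5).

Each level of the dyadic tree is a partition. Hence
$$\sum_{I\text{ dyadic}}\|Q_If\|^2\le(L+1)\min\{\widehat{bs}(f),\widehat{fs}(f)\}.\tag{1}$$

### 2.2 Input Distributions

Put $\beta=(\varepsilon/n)^8$. We call $\Pi$ **$(m,\varepsilon)$-bounded** if $m\ge\log(n|\Sigma|/\varepsilon)$ and, for every $t$,
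$$\Pr\left[\frac{\Pi(X)}{\Pi(X_{\le t})\,\Pi(X_{>t})}>2^m\right]\le\beta.\tag{2}$$
The expected logarithm of this ratio is the predictive information of Bialek et al. (2001).

**Examples.** Consider an HMM with $q$ states and arbitrary, position-dependent parameters. The matrix $\Pi(uv)/\sqrt{\Pi(u)\Pi(v)}$, indexed by prefixes and suffixes, has operator norm 1 and rank at most $q$. The sum of its squared entries is the mean of the ratio in (2), so this mean is at most $q$. By Markov's inequality, $m=O(\log(qn|\Sigma|/\varepsilon))$ suffices.

We will also use the following criterion. If prefix and suffix are independent given a variable $\xi$ whose values all have probability at least $2^{-b}$, then the ratio is always at most $2^b$. This holds because $\Pi(v\mid\xi)\le2^b\Pi(v)$.

## 3 A Dimension Bound for Low-Sensitivity Tasks

**Theorem 1.** *If $\Pi$ is $(m,\varepsilon)$-bounded, there is a linear space $V$ of functions, of dimension $2^{O(Bm\log n/\varepsilon)}$, such that*
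$$\min_{g\in V}\mathbb E\,(f(X)-g(X))^2\le\varepsilon$$
*for every $f:\Sigma^n\to[-1,1]$ with $\widehat{bs}(f)\le B$ or $\widehat{fs}(f)\le B$.*

We first discard a small set of inputs, so that no context says too much about any span. Set $R=2^{2m+2}/\beta$, so that $R\ge|\Sigma|$ and $\log R=O(m)$. For dyadic $I$, call a distribution $\mu$ on $\Sigma^I$ **regular** if, for each dyadic $J\subseteq I$, there is a distribution $\rho_J$ on $\Sigma^J$ with
$$\mu(x_J\mid x_{I\setminus J})\le R\,\rho_J(x_J)\quad\text{for all }x\text{ in the support of }\mu.$$

**Lemma 2.** *Let $\Pi$ be $(m,\varepsilon)$-bounded.*

*(a) For adjacent intervals $J,J'$, we have $\Pi(X_{J\cup J'})\le2^{m+1}\Pi(X_J)\Pi(X_{J'})$ with probability at least $1-2\beta$.*

*(b) For each dyadic $I$, there is a set $U_I\subseteq\Sigma^I$ of probability at least $1-10n\beta$ such that the law of $X_I$ given $U_I$ is regular.*

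*Proof.* (a) Let $A$ be the event that the inequality fails. Let $\nu$ be the product of the prefix and suffix marginals at the cut between $J$ and $J'$. Then $\Pi(A)\le\beta+2^m\nu(A)\le\beta+\Pi(A)/2$.

(b) For dyadic $J\subseteq I$, let $J^-$ and $J^+$ be the parts of $I$ to its left and right. By two uses of (a),
$$\Pi(x_I)\le2^{2m+2}\,\Pi(x_{J^-})\Pi(x_J)\Pi(x_{J^+})$$
outside a set of probability at most $4\beta$. Delete these sets for all $J$, at a total cost of at most $8n\beta$.

Now repeat the following as long as possible. Find $J$ and a context $c\in\Sigma^{I\setminus J}$ whose remaining mass is positive but below $\beta\,\Pi(c_{J^-})\Pi(c_{J^+})$, and delete all strings with that context. Each pair $(J,c)$ is used at most once, so this costs at most $2n\beta$. On the remaining set, the conditional probability of $x_J$ given its context is at most $R\,\Pi(x_J)$. ∎

The main step concerns a sweep through the tree that resamples each interval with probability $\delta$. For a regular $\mu$ on $\Sigma^I$, with projections taken in $L^2(\mu)$, let
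$$K=\prod_{J\subseteq I\text{ dyadic}}(1-\delta Q_J).$$
The factors are written in preorder: an interval, then its left subtree, then its right subtree.

**Lemma 3.** *For regular $\mu$ and $0<\delta\le1/2$, there is a space $W$ of dimension $R^{O(1/\delta)}$ such that $\|Kg\|\le\|g\|/2$ for all $g\perp W$.*

*Proof.* For complex $z$, let $K_J(z)$ be the preorder product of $C_{J'}+zQ_{J'}$ over dyadic $J'\subseteq J$. Write $K_I(z)=\sum_jz^jA_j$. Then $K=K_I(1-\delta)$, and $K_I(z)$ is unitary when $|z|=1$.

For $J'\subseteq J$ we have $C_JC_{J'}=C_J$ and $C_JQ_{J'}=0$. Therefore
$$K_J(z)=(1-z)C_J+z\,K_{J_0}(z)K_{J_1}(z),\tag{3}$$
where the last product is replaced by the identity at a leaf.

Take $|z|=1/(9R)$, and represent operators as matrices by $(Ag)(x)=\sum_yA(x,y)g(y)$. The entry $K_J(z)(x,y)$ vanishes unless $x$ and $y$ agree outside $J$. We claim that
$$|K_J(z)(x,y)|\le\kappa_J(y_J)\quad\text{for some }\kappa_J\ge0\text{ of total mass at most }3R.$$
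At a leaf, take $\kappa_J=2R\rho_J+|z|$. At an inner node, only one intermediate string can contribute to an entry of the product in (3): the one that agrees with $y$ on $J_0$ and with $x$ elsewhere. So we can take $\kappa_J=2R\rho_J+|z|\,\kappa_{J_0}\otimes\kappa_{J_1}$, of mass at most $2R+9R^2|z|=3R$.

The adjoint satisfies (3) with $\bar z$ in place of $z$ and the children exchanged, so it obeys the same bound. The Hilbert–Schmidt norm thus satisfies
$$\|K_I(z)\|_{HS}^2=\sum_{x,y}K_I(z)(x,y)\,K_I(z)^*(y,x)\le9R^2.$$
Cauchy's estimate gives $\|A_j\|_{HS}\le3R(9R)^j$.

Now let $r=1-\delta$ and $d=\lceil2/\delta\rceil$, and split
$$K=\sum_{j<d}(r^j-r^{2d-j})A_j+r^d\sum_jr^{|j-d|}A_j.$$
The last sum is the average of the unitaries $e^{-id\theta}K_I(e^{i\theta})$ against the Poisson kernel with parameter $r$. So the second term has operator norm at most $r^d<1/4$. The first term has Hilbert–Schmidt norm at most $(9R)^d$, and hence at most $16(9R)^{2d}$ singular values above $1/4$. Let $W$ be the span of the corresponding right singular vectors. ∎

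*Proof of Theorem 1.* Let $U=U_{\{1,\dots,n\}}$, and work under $\mu=\Pi(\cdot\mid U)$. Put $H=\sum_JQ_J$, summed over dyadic intervals.

Apply the factors of $K$ to a function $g$ one at a time. A factor $1-\delta Q$ changes the current difference $e$ from $g$ into
$$e'=(1-Q)e+(1-\delta)Qe-\delta Qg.$$
By orthogonality and convexity, $\|e'\|^2\le\|e\|^2+\delta\|Qg\|^2$. Thus, for $g\perp W$,
$$\tfrac14\|g\|^2\le\|g-Kg\|^2\le\delta\langle g,Hg\rangle.$$
By the min–max principle, $H$ has at most $\dim W$ eigenvalues below $1/(4\delta)$. Let $V$ be the span of their eigenfunctions, extended by zero outside $U$. Under $\mu$, the squared distance from $f$ to $V$ is at most $4\delta\langle f,Hf\rangle$.

The quantity $\|Q_Jf\|^2$ is the least squared error in predicting $f$ from $X_{J^c}$. Its value under $\mu$, multiplied by $\Pi(U)$, is therefore at most its value under $\Pi$. By (1), the squared distance from $f$ to $V$ under $\Pi$ is at most $4\delta(L+1)B+10n\beta$. Choose $\delta=\varepsilon/(8(L+1)B)$. ∎

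A learner who knows $\Pi$ can thus learn any such task to squared error $O(\varepsilon)$ from $2^{O(Bm\log n/\varepsilon)}$ labels, by fitting a function from $V$ clipped to $[-1,1]$. We next turn to learners who have only samples and limited time.

## 4 Learning the Representation from Unlabeled Text

Running times count arithmetic operations. Singular value decompositions and linear or semidefinite programs are charged a polynomial in their size.

**Theorem 4.** *There is a two-stage randomized algorithm that, given $n,\Sigma,m,B,\varepsilon$, does the following for every $(m,\varepsilon)$-bounded $\Pi$.*

*The first stage uses $2^{O(Bm^2\log^2n/\varepsilon)}$ time and unlabeled samples. It outputs a feature map $\psi:\Sigma^n\to\mathbb R^p$, computable within the same time bound, with*
$$p\le2^{O(Bm\log n\cdot\log(1/\varepsilon)/\varepsilon)}.$$

*With probability at least $0.99$, this map has the following property. For every label $Y\in\{-1,1\}$ jointly distributed with $X$, the second stage uses $\mathrm{poly}(p/\varepsilon)$ labeled samples and, with probability at least $0.9$, returns a linear classifier $h$ over $\psi$ such that*
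$$\Pr[h(X)\ne Y]\le\min_{\substack{f:\Sigma^n\to\{-1,1\}\\ \widehat{fs}(f)\le B}}\Pr[f(X)\ne Y]+O(\varepsilon).$$
*Apart from evaluating $\psi$, the second stage takes time $\mathrm{poly}(p/\varepsilon)$.*

For an unknown HMM with polynomially many states and symbols, and constant $B$ and $\varepsilon$, the total time is $2^{O(\log^4n)}$.

The plan is to approximate, for each dyadic interval, all the predictions that can be made from a randomly masked copy of it. This set is nearly low-dimensional (Section 4.1), and it is built from the corresponding sets for the two halves (Section 4.2). We can therefore move up the tree, compressing after every merge (Section 4.3).

### 4.1 Masked Views

Fix $\delta=\varepsilon/((L+1)B)$. The random **view** of a string on a dyadic interval is the symbol $\bot$ with probability $\delta$. Otherwise it is the token itself at a leaf, and a pair of independent views of the two halves at an inner node.

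A **dictionary** is a finite list $\Psi=(\psi_c)$ of functions. Its **zonotope** is
$$Z(\Psi)=\Big\{\sum_cu_c\psi_c:\ |u_c|\le1\Big\}.$$
Let $\mathcal D_I$ consist of the functions $x\mapsto\Pr[\text{view}=v\mid x]$ on $\Sigma^I$, one for each possible view $v$. Then $Z(\mathcal D_I)$ is the set of functions $x\mapsto\mathbb E[u(\text{view})\mid x]$ with $|u|\le1$, all of which are bounded by 1. Writing $\otimes$ for the list of pairwise products,
$$\mathcal D_I=\big(\delta\cdot\mathbf 1,\ (1-\delta)\,\mathcal D_{I_0}\otimes\mathcal D_{I_1}\big).\tag{4}$$

**Proposition 5.** *Let $\mu$ be regular on $\Sigma^I$, and let $0<\gamma\le1/2$. In $L^2(\mu)$, the set $Z(\mathcal D_I)$ lies within distance $\gamma$ of a space of dimension at most*
$$N(\gamma)=R^{O(\log(1/\gamma)/\delta)}.$$

*Proof.* Mark each dyadic subinterval independently with probability $\lambda\le1/2$. Let the mask $M$ be the union of the marked intervals, and put $T_\lambda=\mathbb E\,C_M$.

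The preorder product of the $C_J$ over marked $J$ is a contraction that fixes $C_Mg$. Its mean is the sweep $K$ at rate $\lambda$. Hence
$$\|g-Kg\|^2\le4\,\mathbb E\|Q_Mg\|^2=4\langle g,(1-T_\lambda)g\rangle.$$
By Lemma 3 and the min–max principle, $T_\lambda\preceq\frac{15}{16}+\Lambda$ for a projection $\Lambda$ of rank $R^{O(1/\lambda)}$.

Take $k=O(\log(1/\gamma))$ with $(15/16)^k\le\gamma^2/2$, and put $\lambda=\delta/k$. Let $M_j$ be the union of $j$ independent masks of rate $\lambda$. Since $C_{M\cup M'}\preceq C_MC_{M'}C_M$ for any sets $M,M'$,
$$\mathbb E\,C_{M_{j+1}}\preceq\tfrac{15}{16}\,\mathbb E\,C_{M_j}+\mathbb E[C_{M_j}\Lambda C_{M_j}].$$
The last operator is positive semidefinite, with trace at most $\operatorname{rank}\Lambda$. The mask $M_k$ can be coupled to lie inside a mask of rate $\delta$. So
$$T_\delta\preceq\mathbb E\,C_{M_k}\preceq\gamma^2/2+A,\qquad A\succeq0,\quad\operatorname{tr}A\le16\operatorname{rank}\Lambda.$$
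Thus at most $32\operatorname{rank}\Lambda/\gamma^2$ eigenvalues of $T_\delta$ exceed $\gamma^2$.

Finally, $T_\delta=S^*S$, where $Sg=\mathbb E[g\mid\text{view}]$. Each element of $Z(\mathcal D_I)$ equals $S^*u$ for some $u$ with $\|u\|\le1$. It therefore lies within $\gamma$ of the span of the eigenfunctions with eigenvalue above $\gamma^2$. ∎

### 4.2 Merging

For dictionaries in a Euclidean space, let $\operatorname{rad}(\Psi)$ be the largest norm in $Z(\Psi)$. Let $\operatorname{dist}(\Psi,\Psi')$ be the Hausdorff distance between their zonotopes. The support function of $Z(\Psi)$ is $\sigma_\Psi(g)=\sum_c|\langle\psi_c,g\rangle|$, and
$$\operatorname{dist}(\Psi,\Psi')=\max_{\|g\|\le1}|\sigma_\Psi(g)-\sigma_{\Psi'}(g)|.$$
When we measure these quantities *on a set $G$*, we use the norm $\|g\|_G^2=\mathbb E_\Pi[1_Gg^2]$.

**Lemma 6.** $\operatorname{dist}(\Psi\otimes\Phi,\Psi'\otimes\Phi)\le\sqrt{\pi/2}\,\operatorname{dist}(\Psi,\Psi')\operatorname{rad}(\Phi)$ *in the tensor product of the two spaces.*

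*Proof.* View a unit tensor as an operator $A$ with $\|A\|_{HS}=1$. Then $\sigma_{\Psi\otimes\Phi}(A)=\sum_{\phi\in\Phi}\sigma_\Psi(A\phi)$. So the two support functions differ at $A$ by at most $\operatorname{dist}(\Psi,\Psi')\sum_\phi\|A\phi\|$. For a standard Gaussian vector $g$,
$$\sum_\phi\|A\phi\|=\sqrt{\pi/2}\;\mathbb E\,\sigma_\Phi(A^*g)\le\sqrt{\pi/2}\,\operatorname{rad}(\Phi).\qquad∎$$

### 4.3 Compressing

Condition (2) allows exceptional inputs. The learner cannot recognize them, and its features may be very large on them. Compression must tolerate these inputs, with an error that does not grow with the size of the dictionary. We use three standard facts.

**(F1) Pietsch factorization** (see Tropp, 2009). If a dictionary has radius at most $\rho$, its Gram matrix is $\preceq2\rho^2D$ for some diagonal $D\succeq0$ of trace 1.

**(F2) $\ell_1$ sampling** (Dasgupta et al., 2009). Let vectors $b_c$ span a space of dimension $d$. In polynomial time one can draw weights $t_c\ge0$ such that, with probability $1-\zeta$, at most $\mathrm{poly}(d/\eta,\log(1/\zeta))$ are nonzero, and $\sum_ct_c|\langle b_c,v\rangle|$ is within a factor $1\pm\eta$ of $\sum_c|\langle b_c,v\rangle|$ for all $v$.

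**(F3) Uniform convergence** (see Anthony and Bartlett, 1999). For a class of sets of VC dimension $d$, a sample of size $O((d+\log(1/\zeta))/\alpha^2)$ estimates all their probabilities within $\alpha$, with probability $1-\zeta$.

Call random vectors $v,v'\in\mathbb R^p$ on finite probability spaces **$\alpha$-close** if
$$\big|\Pr[v^\top Wv>1]-\Pr[v'^\top Wv'>1]\big|\le\alpha\quad\text{for all }W\succeq0.$$
This relation is symmetric, and it is preserved when the same linear map is applied to both vectors. By (F3), with probability $1-\zeta$, a random vector is $\alpha$-close to a uniform draw from $O((p^2+\log(1/\zeta))/\alpha^2)$ samples of it.

**Lemma 7.** *Let $v,v'$ be $\alpha$-close. Suppose that $\mathbb E[1_Gvv^\top]\preceq\tau$ for an event $G$ of probability at least $1-\omega$. Then $\mathbb E[1_{G'}v'v'^\top]\preceq2\tau/\alpha$ for an event $G'$ of probability at least $1-2\omega-4\alpha$.*

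*Proof.* Let $W\succeq0$ have trace 1. Markov's inequality and closeness give $\Pr[v'^\top Wv'>\tau/\alpha]\le\omega+2\alpha$. So some $[0,1]$-valued variable $a$ satisfies
$$\mathbb E\,a\ge1-\omega-2\alpha,\qquad\mathbb E[a\,v'^\top Wv']\le\tau/\alpha.$$
By the minimax theorem, a single such $a$ works for every $W$. Take $G'=\{a\ge1/2\}$. ∎

**Proposition 8.** *There is an algorithm that takes a dictionary $\Psi$ of $p$ functions, an integer $N\ge1$, and $\alpha,\eta,\zeta\in(0,1)$. It uses $\mathrm{poly}(pN/(\alpha\eta),\log(1/\zeta))$ samples, evaluations of $\Psi$, and time.*

*Suppose that, on some unknown set $G$ of probability at least $1-\alpha$, the zonotope $Z(\Psi)$ has radius at most 2 and lies within $\eta$ of a space of dimension at most $N$. Then, with probability $1-\zeta$, the algorithm returns a dictionary $\Psi^\circ$ of $\mathrm{poly}(N/\eta,\log(1/\zeta))$ linear combinations of $\Psi$ such that*
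$$\operatorname{dist}(\Psi,\Psi^\circ)\le90\eta/\alpha$$
*on some subset of $G$ of probability at least $1-29\alpha$.*

*Proof.* Write $\psi(x)\in\mathbb R^p$ for the vector of dictionary values. Draw enough samples $x_1,\dots,x_s$ that, with probability $1-\zeta/2$, the vector $\psi(X)$ is $\alpha$-close to its empirical version. Let $F$ have rows $\psi(x_i)^\top/\sqrt s$, and put $\tau=60/\alpha$.

*The program.* Find weights $a\in[0,1]^s$ with mean at least $1-6\alpha$, a diagonal $D\succeq1/(3p)$ of trace 1, and a matrix $F_0$ such that
$$\|F_0D^{-1/2}\|_{HS}^2\le\tau N,\qquad\|(\operatorname{diag}(a)F-F_0)D^{-1/2}\|^2\le\tau\eta^2.\tag{5}$$
By Schur complements, this is a semidefinite program in $(a,D,F_0)$.

*Feasibility.* On $G$, split each function into its projection onto the promised space and a residual. The Gram matrix becomes $\Gamma_1+\Gamma_2$, with $\operatorname{rank}\Gamma_1\le N$. Apply (F1) to both parts, and average the two diagonal matrices with the uniform one. This gives an admissible $D$ with $\Gamma_1\preceq24D$ and $\Gamma_2\preceq6\eta^2D$.

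Let $\Lambda$ project onto the range of $D^{-1/2}\Gamma_1D^{-1/2}$, and set
$$v=\big(\Lambda+\eta^{-1}(1-\Lambda)\big)D^{-1/2}\psi.$$
Then $\mathbb E[1_Gvv^\top]\preceq30$. By Lemma 7, the empirical second moment of $v$, restricted to some set of at least $(1-6\alpha)s$ sample points, is $\preceq\tau$. Let $a$ be the indicator of this set. Then $F_0=\operatorname{diag}(a)FD^{-1/2}\Lambda D^{1/2}$ satisfies (5).

*Projection.* Now take any solution of (5). The matrix $\operatorname{diag}(a)FD^{-1/2}$ has at most $N/\eta^2$ singular values above $2\eta\sqrt\tau$. Let $\hat\Lambda$ project onto the corresponding right singular vectors, and put $r=(1-\hat\Lambda)D^{-1/2}\psi$.

At least $(1-12\alpha)s$ sample points have $a_i\ge1/2$. Restricted to these, the empirical second moment of $r$ is $\preceq16\tau\eta^2$. Lemma 7, applied in the other direction, gives a set $G'$ of probability at least $1-28\alpha$ with
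$$\mathbb E[1_{G'}rr^\top]\preceq32\tau\eta^2/\alpha\le(44\eta/\alpha)^2.$$
Let $\Psi'$ consist of the coordinates of $\psi'=D^{1/2}\hat\Lambda D^{-1/2}\psi$. For $u\in[-1,1]^p$, we have $u^\top(\psi-\psi')=(D^{1/2}u)^\top r$ and $\|D^{1/2}u\|\le1$. Hence $\operatorname{dist}(\Psi,\Psi')\le44\eta/\alpha$ on $G\cap G'$.

*Sampling.* Apply (F2), with failure probability $\zeta/2$, to the rows of $D^{1/2}\hat\Lambda D^{-1/2}$. Return the functions $t_c\psi'_c$ with $t_c\ne0$. The support function changes by a factor $1\pm\eta$. On $G\cap G'$, this adds at most $\eta(2+44\eta/\alpha)\le46\eta/\alpha$ to the distance. ∎

### 4.4 Proof of Theorem 4

**Pretraining.** For $0\le\ell\le L$, put
$$\beta_\ell=12n\beta\cdot128^\ell,\qquad\gamma_\ell=R^{2(\ell-L)-1}.$$
Thus $\beta_L=12\varepsilon^8$ and $\gamma_L=1/R$. For each interval $I$ of length $2^\ell$, we construct a dictionary $\Psi_I$ such that
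$$\operatorname{dist}(\Psi_I,\mathcal D_I)\le\gamma_\ell\ \text{ on some }G_I\subseteq U_I\text{ of probability at least }1-\beta_\ell.\tag{6}$$
The sets $G_I$ are used only in the analysis. At leaves, take $\Psi_I=\mathcal D_I$ and $G_I=U_I$.

Suppose that (6) holds for the two halves of $I$, each of length $2^\ell$. Following (4), form
$$\Psi=\big(\delta\cdot\mathbf 1,\ (1-\delta)\,\Psi_{I_0}\otimes\Psi_{I_1}\big).$$
Consider the product of the two marginals, restricted to $G_{I_0}\times G_{I_1}$. Under this measure, two uses of Lemma 6 give $\operatorname{dist}(\Psi,\mathcal D_I)\le\sqrt{\pi/2}\,(2+1)\gamma_\ell\le4\gamma_\ell$.

Let $G$ be the set of strings in $U_I\cap(G_{I_0}\times G_{I_1})$ with $\Pi(x_I)\le R\,\Pi(x_{I_0})\Pi(x_{I_1})$. By Lemma 2, it has probability at least $1-4\beta_\ell$. On $G$,
$$\operatorname{dist}(\Psi,\mathcal D_I)\le4\sqrt R\,\gamma_\ell\le1.$$
Together with Proposition 5, this verifies the hypothesis of Proposition 8 with
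$$\alpha=4\beta_\ell,\qquad\eta=5\sqrt R\,\gamma_\ell,\qquad N=N(\gamma_0).$$
Run that algorithm on fresh samples with $\zeta=1/(100n)$, and call the result $\Psi_I$. On a subset of $G$ of probability at least $1-116\beta_\ell\ge1-\beta_{\ell+1}$,
$$\operatorname{dist}(\Psi_I,\mathcal D_I)\le120\sqrt R\,\gamma_\ell/\beta_\ell\le R^2\gamma_\ell=\gamma_{\ell+1},$$
where we used $120/\beta_0\le R$. This proves (6).

All dictionaries have size at most
$$\mathrm{poly}\big(N(\gamma_0)/\gamma_0\big)=2^{O(m^2L/\delta)}=2^{O(Bm^2\log^2n/\varepsilon)}.$$
Each is bilinear in the dictionaries of its children, up to a constant term. This gives the bounds on time, samples and evaluation.

At the root, compress once more with $\alpha=\varepsilon^3$, $\eta=\varepsilon^5$ and $N=N(\varepsilon^5/2)$. This is allowed because $\beta_L\le\varepsilon^3$ and $\gamma_L\le\varepsilon^5/2$. The resulting dictionary $\Psi^\circ$ is the feature map $\psi$, and its size is as claimed. Writing $\mathcal D=\mathcal D_{\{1,\dots,n\}}$, we have
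$$\operatorname{dist}(\Psi^\circ,\mathcal D)\le91\varepsilon^2\ \text{ on some }G\text{ of probability at least }1-29\varepsilon^3.\tag{7}$$
There are $n$ compressions in all, so they all succeed with probability at least $0.99$.

**Low-sensitivity tasks are represented.** Let $f$ attain the minimum in Theorem 4. Put $g=T_\delta f$, with $T_\delta$ now defined under $\Pi$. Then $g\in Z(\mathcal D)$, by taking $u=\mathbb E[f\mid\text{view}]$.

Each position is masked with probability at most $(L+1)\delta$. So the weights $w_P=\Pr[M=P]/((L+1)\delta)$ are admissible in the definition of $\widehat{fs}$. Since $f=\pm1$ and $|g|\le1$,
$$\mathbb E|f-g|=\langle f,(1-T_\delta)f\rangle=\mathbb E\|Q_Mf\|^2\le(L+1)\delta B=\varepsilon.$$
Hence $\mathbb E|g(X)-Y|\le2\Pr[f(X)\ne Y]+\varepsilon$. By (7), some $w^*\in[-1,1]^p$ satisfies $\|w^*\cdot\psi-g\|_G\le91\varepsilon^2$.

**Fitting the classifier.** We use $L_1$ regression (Kalai et al., 2008), after reducing the weight of outliers. Draw $s=\mathrm{poly}(p/\varepsilon)$ labeled samples $(x_i,y_i)$, and form $F$ as before. Find $a\in[0,1]^s$ with mean at least $1-6\varepsilon$, and a diagonal $D\succeq1/(2p)$ of trace 1, such that
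$$\|\operatorname{diag}(a)FD^{-1/2}\|^2\le32/\varepsilon.$$
The radius of $\Psi^\circ$ on $G$ is at most 2, so (F1) bounds its Gram matrix by $16D$ for an admissible $D$. By Lemma 7 with $\omega=\alpha=\varepsilon$, the program is feasible with probability at least $0.99$. Any solution satisfies
$$\frac1s\sum_ia_i^2\,(w^*\cdot\psi(x_i))^2\le32/\varepsilon.\tag{8}$$

Let $\hat w$ minimize $\frac1s\sum_ia_i|w\cdot\psi(x_i)-y_i|$. At $w=w^*$, the $i$-th summand is at most
$$|g(x_i)-y_i|+1_G(x_i)\,|w^*\cdot\psi(x_i)-g(x_i)|+1_{G^c}(x_i)\big(1+a_i|w^*\cdot\psi(x_i)|\big).$$
By the inequalities of Hoeffding and Markov, the following hold together with probability at least $0.95$:

- The first term averages to at most $\mathbb E|g(X)-Y|+\varepsilon$.
- The second term averages to $O(\varepsilon^2)$.
- Only an $O(\varepsilon^3)$ fraction of the sample lies outside $G$.

By (8) and Cauchy–Schwarz, the third term then averages to $O(\varepsilon)$. So the minimum is at most $2\Pr[f(X)\ne Y]+O(\varepsilon)$.

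Clipping $\hat w\cdot\psi$ to $[-1,1]$ and dropping the weights $a_i$ increases the loss by at most $12\varepsilon$. For $\theta$ uniform in $[-1,1]$, the expected training error of $\operatorname{sign}(\hat w\cdot\psi-\theta)$ is half this clipped loss. Let $h$ use the threshold with the smallest training error. By (F3) for halfspaces in $\mathbb R^p$, its true error exceeds its training error by at most $\varepsilon$, with probability at least $0.99$. ∎

## 5 Lower Bounds

In this section, $\varepsilon$ is a small constant and $n$ is large.

### 5.1 The Number of Labels

**Proposition 9.** *Let $k\le n^{1/4}$ be a power of two, let $b$ be an integer with $\log n\le b\le n^{1/4}$, and put $d=\lfloor L/4\rfloor$. There is an $(O(b),\varepsilon)$-bounded distribution over a five-letter alphabet that is uniform on at least $2^{kbd}$ strings, and under which every $f:\Sigma^n\to[-1,1]$ has $\widehat{fs}(f)\le8k$ and $\widehat{bs}(f)\le4kd$.*

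*Proof.* Use $k$ independent segments of length $n/k$. In each, choose a uniformly random dyadic subinterval of depth $d$, the *hole*, and fill it with blanks. The rest of the segment consists of $d$ *pieces*, the siblings of the intervals on the path to the hole. Each piece has length at least $\sqrt n$. Fill it with a random word from a fixed binary code with $2^b$ words and relative distance at least $1/4$. Such codes exist by the Gilbert–Varshamov bound. Tag each bit with the parity of the depth of its piece.

The two sides of a cut are independent given the hole of that segment and the word being cut. So the ratio in (2) is at most $2^{d+b}$.

If $x\ne x'$ are in the support, they differ on at least a quarter of some piece of $x$. If all holes agree, this follows from the distance of the code. Otherwise, consider the first depth at which two paths part. There, the piece of $x$ is an interval on the path of $x'$. In $x'$, this interval is either blank or has the opposite tag on half of its positions.

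Thus $s(f,x,P)\le1$ vanishes unless $P$ contains a quarter of a piece of $x$. At most four disjoint sets can do so for each piece, so $\widehat{bs}(f)\le4kd$.

Now fix $P$. Among proper dyadic subintervals of segments, consider the maximal ones on which $P$ has density at least $1/4$. Their total length is at most $4|P|$. If $P$ contains a quarter of a piece, then a hole lies in the parent of one of them. Hence $\|Q_Pf\|^2\le8k|P|/n$. Admissible weights satisfy $\sum_Pw_P|P|\le n$, so $\widehat{fs}(f)\le8k$. ∎

Label the support by independent random signs. A space whose dimension is at most half the size of the support leaves expected squared error at least $1/2$. A learner who sees at most that many labels has expected error at least $1/4$, even if it knows $\Pi$. For fractional sensitivity, the exponent $Bm\log n$ is therefore optimal in this parameter range, both for the dimension in Theorem 1 and for the labels in Theorem 4. For $\widehat{bs}$, the example gives $2^{\Omega(Bm)}$.

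### 5.2 Why Consider Overlapping Blocks?

Theorem 4 becomes false if $\widehat{fs}$ is replaced by $\widehat{bs}$, even with unlimited running time.

**Proposition 10.** *For $n=k^2$, there is a random pair $(\Pi,f)$ over a four-letter alphabet such that $\Pi$ is always $(O(\log n),\varepsilon)$-bounded and $\widehat{bs}(f)\le1$. Every learner that sees only $2^{k/4}$ labeled examples has expected error at least $1/2-o(1)$.*

*Proof.* Arrange the positions in $k$ consecutive rows of length $k$. The token in row $i$ and column $j$ is a pair of bits $(y_i,u_{ij})$. Choose uniformly random Boolean functions $\varphi$ on $k$ bits and $\chi$ on $k-1$ bits. To sample from $\Pi$, draw $y$ and all $u_{ij}$ with $j<k$ uniformly, and set
$$u_{ik}=\varphi(y)\oplus\chi(u_{i1},\dots,u_{i,k-1}).$$
The task is $f=(-1)^{\varphi(y)}$.

If $P$ contains no entire row, the remaining tokens determine $y$. If $P$ misses a row, that row determines $\varphi(y)$. A set with positive sensitivity must therefore contain a row and meet every row. Any two such sets intersect, so $\widehat{bs}(f)\le1$.

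Every string in the support has probability $2^{-n}$. Consider a cut inside or at the end of row $i$. Define a distribution $\nu$ on prefixes by guessing the value of $\varphi(y)$, drawing $y_1,\dots,y_i$ uniformly, generating the earlier rows from the guess, and drawing the bits $u_{ij}$ of row $i$ uniformly. Define $\nu'$ on suffixes in the same way. Counting random bits gives $\nu(x_{\le t})\nu'(x_{>t})\ge2^{-n-4}=\Pi(x)/16$ on the support. By Markov's inequality, each of $\nu(X_{\le t})/\Pi(X_{\le t})$ and $\nu'(X_{>t})/\Pi(X_{>t})$ exceeds $2/\beta$ with probability at most $\beta/2$. So (2) holds with $2^m=64/\beta^2$.

With probability $1-o(1)$, no argument of $\varphi$ or $\chi$ occurs twice among the training and test inputs. Given this, all labels and all bits $u_{ik}$ are independent and uniform. The test label is then independent of everything the learner sees. ∎

By Theorem 1, a learner who knows $\Pi$ needs only $2^{O(\log^2n)}$ labels for these tasks.

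### 5.3 Low-Degree Features Do Not Suffice

The next example applies secret sharing (Shamir, 1979) along a tree, following Mossel (2001) and Koehler and Mossel (2022).

**Proposition 11.** *For infinitely many $n$, there are an $(O(\log^2n),\varepsilon)$-bounded distribution and a task $f:\Sigma^n\to\{-1,1\}$ with $\widehat{fs}(f),\widehat{bs}(f)\le4$ such that $f$ is orthogonal to every function of fewer than $\sqrt n$ tokens.*

*Proof.* Let $t\ge2$ be a power of two, and let $\Sigma$ be the field with $2t^2$ elements. Take a tree of depth $t$ and arity $t^2$, so that $n=t^{2t}$. The root gets a uniform value. Each inner node draws a uniform polynomial of degree below $t$ whose constant term is its value. It gives its children the evaluations at fixed distinct nonzero points. The leaves form $X$, and $f$ is a balanced function of the root value.

Strings with different root values differ in at least $(t^2-t)^t\ge n/4$ positions. So $f$ is determined by $X$, only sets of size at least $n/4$ have positive sensitivity, and both measures are at most 4.

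The two sides of a cut are independent given the $t$ polynomials on the path to it. These are uniform on a linear space of dimension at most $t^2$. So the ratio in (2) is at most $|\Sigma|^{t^2}=2^{O(\log^2n)}$.

Finally, any set of fewer than $t^j$ leaves under a node of height $j$ is independent of the node's value. Indeed, at most $t-1$ children have $t^{j-1}$ or more of these leaves, and their values are jointly independent of the node's value. By induction, the leaves chosen under the other children reveal nothing about those children. Take $j=t$. ∎

Theorem 4 learns this task in quasi-polynomial time. No linear combination of features that each read fewer than $\sqrt n$ tokens is even correlated with it.

## 6 Discussion

**Learning under Dependent Inputs.** Low-degree learning goes back to Linial et al. (1993). Kanade and Mossel (2015) proposed replacing polynomials by eigenfunctions of a resampling chain, as we also do in Theorem 1. Their algorithm assumes access to the chain, gaps in its spectrum, and a suitable starting basis.

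The closest result to Theorem 4 that we know of is due to Chandrasekaran et al. (2026). They learn functions that are stable under random erasure, assuming a Poincaré inequality for every pinning of the distribution. Feng et al. (2026) treat constant-depth circuits under locally sampleable models. These assumptions are incomparable with ours, since they do not refer to an ordering of the tokens. Both works rely on low-degree approximation, which Proposition 11 rules out here. Sharan et al. (2018) use bounded predictive information for a different purpose, predicting the next token on average over positions.

**Pretrained Representations.** HaoChen et al. (2021) and Zhai et al. (2024) explain self-supervised features as leading eigenfunctions of an augmentation operator. Their sample bounds depend on a model class that captures these eigenfunctions, or on a complexity parameter that can be exponential in $n$ for masking. Under (2), Proposition 5 bounds the number of relevant eigenfunctions, and Theorem 4 computes features that serve in their place. Our argument relies on masking spans at every scale.

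**Origins of the Techniques.** The complex parameter in Lemma 3 was suggested by the trace inequalities of Sutter et al. (2017). The telescoping step in Theorem 1 is a damped form of a noncommutative union bound (Gao, 2015). Stoudenmire (2018) built tree tensor networks from unlabeled data, and Aubrun and Lancien (2016) studied tensor products and sparsification of zonoids. The minimax argument in Lemma 7 follows robust estimation (Steinhardt et al., 2018).

**Limitations.** The tail bound (2) cannot be replaced by a bound on Shannon mutual information. To see this, choose one of $\sqrt n$ rows at random, fill it with a random word from a binary code of constant rate and relative distance $1/4$, and leave the rest blank. The mutual information across each cut is $O(\log n)$. As in Proposition 9, every task has both sensitivities at most 4. Yet the distribution is uniform on $2^{\Omega(\sqrt n)}$ strings.

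Our bounds are asymptotic, and they say nothing about gradient training or about the size of $m$ for natural language. We do not know whether the running time must be exponential in $m^2$ rather than $m$. We also leave open the gap of $\log n$ in the exponent for $\widehat{bs}$.

## 7 Conclusion

When pointwise predictive information is bounded with high probability, all tasks of low block sensitivity share one approximate linear representation. For fractional block sensitivity, suitable features can be learned from unlabeled samples. At constant accuracy and for $B,m\le n^{1/4}$, the worst-case number of labels is then $2^{\Theta(Bm\log n)}$. For the original measure, a comparable guarantee is impossible unless the learner knows more about the input distribution than samples reveal.

## References

- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
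- Aubrun, G. and Lancien, C. (2016). Zonoids and sparsification of quantum measurements. *Positivity*.
- Bialek, W., Nemenman, I. and Tishby, N. (2001). Predictability, complexity, and learning. *Neural Computation*.
- Chandrasekaran, G., Gaitonde, J., Moitra, A. and Vasilyan, A. (2026). Low-degree learning from localization schemes. arXiv:2604.06109.
- Dasgupta, A., Drineas, P., Harb, B., Kumar, R. and Mahoney, M. (2009). Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing*.
- Feng, W., Yang, X., Yu, Y. and Zhang, Y. (2026). Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303.
- Gao, J. (2015). Quantum union bounds for sequential projective measurements. *Physical Review A*.
- Gilmer, J., Saks, M. and Srinivasan, S. (2016). Composition limits and separating examples for some Boolean function complexity measures. *Combinatorica*.
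- Hahn, M., Jurafsky, D. and Futrell, R. (2021). Sensitivity as a complexity measure for sequence classification tasks. *TACL*. arXiv:2104.10343.
- HaoChen, J., Wei, C., Gaidon, A. and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Kalai, A., Klivans, A., Mansour, Y. and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*.
- Kanade, V. and Mossel, E. (2015). MCMC learning. *COLT*.
- Koehler, F. and Mossel, E. (2022). Reconstruction on trees and low-degree polynomials. *NeurIPS*.
- Linial, N., Mansour, Y. and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*.
- Mossel, E. (2001). Reconstruction on trees: Beating the second eigenvalue. *Annals of Applied Probability*.
- Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*.
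- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Shamir, A. (1979). How to share a secret. *Communications of the ACM*.
- Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. *STOC*.
- Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Stoudenmire, E. M. (2018). Learning relevant features of data with multi-scale tensor networks. *Quantum Science and Technology*.
- Sutter, D., Berta, M. and Tomamichel, M. (2017). Multivariate trace inequalities. *Communications in Mathematical Physics*.
- Tal, A. (2013). Properties and applications of Boolean function composition. *ITCS*.
- Tropp, J. (2009). Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*.
- Zhai, R., Liu, B., Risteski, A., Kolter, Z. and Ravikumar, P. (2024). Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*.
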